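# The cost of tight reward function distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward function distances such as EPIC and STARC are meant to predict cheaply how much is lost by optimizing one reward in place of another. It is known which distances track this regret up to environment-dependent constants, but not what it costs to track it accurately. Let $H$ be the effective horizon, and consider the policies whose occupancy measure is at most a constant multiple of that of a reference policy. We show that worst-case regret over these policies can be estimated to any fixed accuracy from $\exp(O(\sqrt H\log^2 H))$ reward evaluations, however many states and actions there are. We also show that $\exp(\Omega(\sqrt H))$ evaluations are necessary, even with known dynamics and unlimited computation. The same methods answer a question of Jenner, Skalse and Gleave about cheap minimal canonicalizations. Removing potential shaping and $S'$-redistribution while inflating the $L^2$ norm by at most a factor $\kappa\ge2$ costs $\exp(\tilde\Theta(\sqrt H/\kappa))$ evaluations, up to factors polynomial in $H$. Thus value shaping is optimal, up to a logarithm, among all canonicalizations of polynomial cost.

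## 1 Introduction

A distance between reward functions is useful for evaluating learned reward models if it is both *tight* and *cheap*. It should be small exactly when optimizing the learned reward is safe, and it should be computable from a number of reward evaluations that does not grow with the environment.

Jenner et al. [8] introduced a large family of distances, all of which give regret bounds, and pointed out a tension between these goals. Their bound is best when rewards are put into a *minimal* canonical form, but finding that form means solving a linear problem over the whole environment. They asked whether some choice is as cheap as EPIC and as well justified as the minimal one. Behind this lies a question that does not depend on any framework: how many reward evaluations does it take to measure regret?

Our contribution is to answer both questions, up to logarithms in the exponent, when the coverage distribution is the occupancy measure of a reference policy. Worst-case regret over covered policies can be measured at a cost independent of the size of the environment, and this cost is $\exp(H^{1/2+o(1)})$. Every distance of polynomial cost must misjudge it by a factor $\Omega(\sqrt H/\log H)$ in some environment. For canonicalization, we determine the whole trade-off between cost and distance from minimality. The lower bounds cover nonlinear canonicalizations and adaptive algorithms, and need no complexity assumptions.

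**Related work** The closest work is [8] and its successor STARC [20], which proves two-sided regret bounds. EPIC [5], DARD [21] and SRRD [16] come with sampling procedures, and the minimal canonicalization for potential shaping is from [9]. Li et al. [12] give a dual formula for worst-case regret over a convex policy class, which we use. Laidlaw et al. [11] motivate keeping occupancy measures near a reference. As far as we know, none of this work gives lower bounds on the number of reward evaluations.

Our algorithms simulate a global iteration by recursive sampling, an idea used in sparse sampling [10], local algorithms [17] and optimal stopping [6]. Sparse sampling has cost exponential in $H$ rather than $\sqrt H$. Our lower bound adapts the Forrelation problem [1] and the encoding of a quantum circuit as a linear system [7].

## 2 Background

**Environments** We consider a finite MDP with transition function $\tau$, initial distribution $\mu_0$ and horizon $H=1/(1-\gamma)\ge2$, in which every state is reachable. A policy $\pi$ has occupancy measure
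$$\mathcal D^\pi(s,a,s')=(1-\gamma)\sum_{n\ge0}\gamma^n\Pr\nolimits_\pi(S_n=s,A_n=a,S_{n+1}=s').$$
We normalize returns as $J(\pi)=\mathbb E_{\mathcal D^\pi}[R]$, and write $J_i$ for the return under $R_i$.

Fix a reference policy $\pi_0$ with full support, and let the coverage distribution be $\mathcal D=\mathcal D^{\pi_0}$. Its state marginal satisfies
$$\mathcal D_{\mathcal S}(s)=(1-\gamma)\mu_0(s)+\gamma\sum_{x,a}\mathcal D(x,a,s).\tag{1}$$
Rewards are functions on the support of $\mathcal D$. Norms and inner products are weighted by $\mathcal D$ or $\mathcal D_{\mathcal S}$, and $\|\cdot\|$ is the $L^2$ norm. We call $R$ *bounded* if $|R|\le1$.

**Equivalent rewards** Potential shaping [15] adds a term $\operatorname{grad}\Phi(s,a,s')=\gamma\Phi(s')-\Phi(s)$. Let $\Pi$ be the orthogonal projection onto such terms. Let $\mathcal ER(s,a,s')=\mathbb E_{S'\sim\tau(s,a)}R(s,a,S')$, which is also an orthogonal projection. Adding an element of $\ker\mathcal E$ is called $S'$-redistribution. We write
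$$\mathcal N=\operatorname{im}\operatorname{grad}+\ker\mathcal E,$$
and $R_1\sim R_2$ if $R_1-R_2\in\mathcal N$. This is the equivalence that [8, 20] use when $\tau$ is known.

**EPIC-like distances** A *canonicalization* is a map $c$, not necessarily linear, with $c(R)\sim R$ and with $c(R_1)=c(R_2)$ whenever $R_1\sim R_2$. An EPIC-like distance canonicalizes two rewards, normalizes them, and compares the results. With $L^2$ normalization, the regret bound of [8] is proportional to the *inflation*
$$\kappa(c)=\sup_{R\neq0}\|c(R)\|/\|R\|,$$
which is called $K_n$ there. The minimal canonicalization $c_{\min}$ is the orthogonal projection onto $\mathcal N^\perp$, and has inflation 1. *Value shaping* is $c_{\rm val}(R)=\mathcal E(R+\operatorname{grad}V_R)$, where $V_R$ is the usual unnormalized value function of $\pi_0$.

## 3 Limitations of existing guarantees

All STARC metrics bound worst-case regret from above and below [20]. However, the constants come from the equivalence of norms in finite dimension, so they can grow with the environment. The distance CORD [8] compares returns directly, but it is defined by a maximum over all policies.

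Some restriction on policies is needed for any bound independent of the size of the environment. Otherwise regret can be caused by a single self-loop hidden among arbitrarily many states. We use the restriction under which the concrete regret bounds of [5, 8] are stated: the policies being compared must be covered by $\mathcal D$.

## 4 Framework: covered regret and evaluation cost

**Definition 1.** For $K\ge2$, a policy is *$K$-covered* if $\mathcal D^\pi\le K\mathcal D$. With $\pi_1,\pi_2$ ranging over $K$-covered policies, define the *range* and the *worst-case regret* by
$$\Delta_K(R)=\max\,[J(\pi_1)-J(\pi_2)],$$
$$\operatorname{Reg}_K(R_1,R_2)=\max\{J_1(\pi_1)-J_1(\pi_2):J_2(\pi_2)\ge J_2(\pi_1)\}.$$

An *evaluation* returns the reward of one transition, which the algorithm may choose adaptively and at random. Our lower bounds give the algorithm the entire environment and count only evaluations. Our upper bounds need only the following access.

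**Definition 2.** A *two-way simulator* samples from $\mathcal D_{\mathcal S}$, $\pi_0(s)$ and $\tau(s,a)$. It can also step backward from $s$, returning the transition $(x,a,s)$ with probability $\gamma\mathcal D(x,a,s)/\mathcal D_{\mathcal S}(s)$, and the symbol "start" otherwise.

**Definition 3.** An algorithm *computes $c$ to accuracy $\varepsilon$* if, for every bounded $R$, its output $Z(x)$ on a transition $x\sim\mathcal D$ satisfies $\mathbb E[(Z(x)-c(R)(x))^2]\le\varepsilon^2$.

For comparison, EPIC's canonicalization can be computed in this sense from $O(\varepsilon^{-2})$ evaluations.

## 5 The cost of measuring regret

Our first result is that regret itself can be measured at a cost independent of the numbers of states and actions.

**Theorem 1.** *Let $K\ge2$, $\varepsilon,\beta\in(0,1)$ and $k=K\sqrt H/(\varepsilon\beta)$. There is an algorithm that, in every environment and for all bounded $R_1,R_2$ with $\Delta_K(R_2)\ge\beta$, estimates $\operatorname{Reg}_K(R_1,R_2)$ to within $\varepsilon$ with probability at least $2/3$. It uses $\exp(O(k\log^2k))$ evaluations and two-way simulator steps.*

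The condition on $R_2$ keeps it away from $\mathcal N$, where regret is discontinuous. Our second result is that the square root cannot be improved, and that even coarse approximations are expensive.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge2$, $\alpha\ge1$ and $\varepsilon=c_0/\log(\alpha K)$, and let $H\ge2$ be an integer. Then there are an environment with horizon $H$, a reference policy, and a known bounded reward $R_2$ with $\Delta_K(R_2)=2$, for which the following holds. Any algorithm that, for every bounded $R_1$, outputs with probability at least $2/3$ a number $d$ with*
$$\operatorname{Reg}_K(R_1,R_2)-\varepsilon\le d\le\alpha\operatorname{Reg}_K(R_1,R_2)+\varepsilon$$
*needs at least $H^{-C_0}\exp\big(c_0\sqrt{H/K}/\alpha\big)$ evaluations of $R_1$.*

For fixed $K$ and $\beta$ and a sufficiently small fixed accuracy, the cost of measuring regret therefore lies between $\exp(\Omega(\sqrt H))$ and $\exp(O(\sqrt H\log^2H))$. Theorem 2 applies to every distance, EPIC-like or not. Its hard instances have $1\le\Delta_K(R_1)\le2$, so it also applies if regret is divided by the range, as in [20].

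The proofs are in Appendices B and D. Informally, $\sqrt H$ appears because the two kinds of invariance can be nearly parallel. A shaping term can lie within an angle of order $H^{-1/2}$ of an $S'$-redistribution, but no closer. Each can be removed separately by sampling, so an accelerated method needs about $\sqrt H$ nested rounds to remove both.

For the lower bound, the state stores the outcomes of the last $H$ steps. A covered policy can then change the distribution of outcomes only slightly. It can change its actions much more, provided their effects cancel. We arrange that finding the right cancellation amounts to computing a Hadamard transform on $2^{\Omega(\sqrt H)}$ coordinates.

## 6 How close to minimal can a canonicalization be?

If we remove only potential shaping, the minimal choice has polynomial cost. This follows from the classical random-walk method for linear systems (see [2]).

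**Proposition 1.** *With a two-way simulator, the divergence-free canonicalization $I-\Pi$ can be computed to accuracy $\varepsilon\in(0,1)$ from $O(H^4\varepsilon^{-2}\log^2(2/\varepsilon))$ evaluations. In deterministic environments it equals $c_{\min}$.*

Once we also remove $S'$-redistribution, there is an exponential trade-off.

**Theorem 3.**

1. *In every environment, $\kappa(c_{\rm val})\le\sqrt{1+H}$, and $c_{\rm val}$ can be computed to accuracy $\varepsilon\in(0,1)$ from $O(H^2\varepsilon^{-2})$ evaluations.*
2. *For every environment and $\kappa>1$, there is a linear canonicalization with inflation at most $\kappa$ that can be computed to accuracy $\varepsilon\in(0,1)$, with a two-way simulator, from $H^{O(1+\sqrt{H/(\kappa^2-1)})}\varepsilon^{-2}$ evaluations.*
3. *There are absolute constants $c_0,C_0>0$ such that, for every $\kappa\ge1$ and integer $H\ge2$, some environment with horizon $H$ and some reference policy have the following property. Computing any canonicalization with inflation at most $\kappa$, to accuracy $c_0/\log(2\kappa)$, takes at least $H^{-C_0}\exp(c_0\sqrt H/\kappa)$ evaluations.*

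So for the full equivalence relation, no canonicalization is both cheap and nearly minimal in general. Polynomial cost forces $\kappa=\Omega(\sqrt H/\log H)$, and value shaping attains this up to the logarithm. For comparison, the inflation bound stated for value shaping in [8] is $2H$.

## 7 Conclusion

We have shown that measuring covered regret costs $\exp(H^{1/2+o(1)})$ reward evaluations in the worst case, and have determined how the cost of canonicalization depends on its inflation. This gives a worst-case justification for value shaping.

Several questions remain. Theorem 1 and part 2 of Theorem 3 use backward steps, which a known model supplies but an ordinary simulator does not. We have not matched Theorem 2 for large $\alpha$. Finally, our hard environments contain uncovered policies, so the lower bound does not apply under the stronger assumption that every policy is covered.

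## A Sampling Lemmas

We begin with the source of the square root. It is a form of the total variance argument familiar from [3].

**Lemma 1.** *For a potential $\Phi$, let $\psi(s)=\mathbb E_{\mathcal D}[\operatorname{grad}\Phi\mid S=s]$. Then*
$$\|\operatorname{grad}\Phi\|^2\le H\|\psi\|^2,\qquad \|\operatorname{grad}\Phi\|^2\le2\|\Phi\|_\infty\|\psi\|_1,\qquad \|\Phi\|\le2H\|\operatorname{grad}\Phi\|.$$

*Proof.* By (1), $\gamma\,\mathbb E\,\Phi(S')^2\le\|\Phi\|^2$. Expanding the square gives
$$\|\operatorname{grad}\Phi\|^2+2\langle\Phi,\psi\rangle=\gamma^2\,\mathbb E\,\Phi(S')^2-\|\Phi\|^2\le-\|\Phi\|^2/H.$$
Thus $\|\operatorname{grad}\Phi\|^2+\|\Phi\|^2/H\le2|\langle\Phi,\psi\rangle|$. The three claims follow by bounding the right side by $\|\Phi\|^2/H+H\|\psi\|^2$, by $2\|\Phi\|_\infty\|\psi\|_1$, and by $2\|\Phi\|\,\|\operatorname{grad}\Phi\|$, respectively. □

Next, we describe which operators can be applied by sampling. They may act on functions of states or of transitions.

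**Definition 4.** A linear operator $M$ has *weight* $\Lambda$ if, given a point $x$, we can use the simulator to draw a point $Y$ and a number $\omega$ such that, for every function $F$,
$$\mathbb E[\omega F(Y)\mid x]=MF(x),\qquad\mathbb E[\omega^2F(Y)^2]\le\Lambda^2\|F\|^2.$$
In the second expectation, $x$ is drawn from $\mathcal D$ or $\mathcal D_{\mathcal S}$.

Weights multiply under composition, by running one sampler after the other. They add under summation: choose term $j$ with probability proportional to its weight, and divide $\omega$ by that probability.

An *estimator* $Z$ is a randomized procedure that returns a number for each transition, using fresh randomness on each call. We write $\|Z\|$ for the root mean square over both this randomness and $x\sim\mathcal D$. Its mean function $z$ satisfies $\|z-F\|\le\|Z-F\|$ for every function $F$.

**Lemma 2.** *If $M$ has weight $\Lambda$ and $Z$ has mean $z$, there is an estimator $Z'$ that makes $n$ calls to $Z$ and satisfies $\|Z'-Mz\|\le\Lambda\|Z\|/\sqrt n$.*

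*Proof.* Average $n$ independent copies of $\omega Z(Y)$. Each has conditional mean $Mz(x)$. Its second moment is at most $\Lambda^2\|Z\|^2$, by Definition 4 applied to $F(y)=(\mathbb E Z(y)^2)^{1/2}$. □

The operator $\mathcal E$ has weight 1, and (1) shows that $\operatorname{grad}$ has weight 2. So does its adjoint,
$$\operatorname{grad}^*F(s)=\frac{\gamma}{\mathcal D_{\mathcal S}(s)}\sum_{x,a}\mathcal D(x,a,s)F(x,a,s)-\mathbb E[F\mid S=s],\tag{2}$$
whose two terms are a backward step and a forward step. Equation (2) also gives $\|\operatorname{grad}^*F\|_1\le2\|F\|_1$.

**Lemma 3.** *For each $N\ge1$ there is a self-adjoint operator $\Pi_N$ of weight $N$, sampled in $O(N)$ steps, with image inside $\operatorname{im}\operatorname{grad}$ and*
$$(1-e^{-N/(16H^2)})\,\Pi\preceq\Pi_N\preceq\Pi.$$

*Proof.* Let $L=\operatorname{grad}^*\operatorname{grad}$ and $W=I-L/4$. Lemma 1 and $\|\operatorname{grad}\|\le2$ show that the spectrum of $W$ lies in $[0,1-1/(16H^2)]$. Put
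$$\Pi_N=\frac14\sum_{j<N}\operatorname{grad}W^j\operatorname{grad}^*.$$
Since $\Pi=\operatorname{grad}L^{-1}\operatorname{grad}^*$, we have $\Pi-\Pi_N=\operatorname{grad}L^{-1}W^N\operatorname{grad}^*$. This gives the inequalities.

It remains to show that $W$ has weight 1. From $s$, step forward to $S^+$ and backward to $S^-$. Let $\iota=0$ if the backward step returns "start", and $\iota=1$ otherwise. By (2),
$$W\Phi(s)=\tfrac14\,\mathbb E\big[(3-\gamma\iota)\Phi(s)+\iota\,\Phi(S^-)+\gamma\,\Phi(S^+)\big].$$
Including the factor $1/4$, the coefficients are nonnegative and sum to at most 1. So we can sample $W$ with $\omega\in\{0,1\}$. By self-adjointness, $\mathbb E[\omega^2\Phi(Y)^2]=\langle W1,\Phi^2\rangle\le\|\Phi\|^2$. □

*Proof of Proposition 1.* Apply Lemma 2 to $I-\Pi_N$ with $N=\lceil16H^2\ln(2/\varepsilon)\rceil$. With deterministic dynamics, $\mathcal E=I$, so $\mathcal N=\operatorname{im}\operatorname{grad}$. □

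## B Regret Upper Bound Proof

Represent a policy by $h=\mathcal D^\pi/\mathcal D-1$, so that $J(\pi)-J(\pi_0)=\langle h,R\rangle$. Let
$$\mathcal B=\{h:\mathcal Eh=h,\ -1\le h\le K-1\}.$$
Occupancy measures are exactly the nonnegative state-action measures that satisfy the flow equation (1) [18]. By (2), the $K$-covered policies therefore correspond to the $h\in\mathcal B$ with $\operatorname{grad}^*h=0$, that is, to $\mathcal B\cap\mathcal N^\perp$. We will estimate
$$G(R)=\max\{\langle h,R\rangle:h\in\mathcal B\cap\mathcal N^\perp\}.$$

### B.1 A small dual certificate

We first show that a violation of the flow equation can be repaired without losing coverage. The proof uses the principle that monotone, mass-preserving maps are nonexpansive in $L^1$ [4].

**Lemma 4.** *For every $h\in\mathcal B$ there is an $h'\in\mathcal B\cap\mathcal N^\perp$ with $\|h-h'\|_1\le H\|\operatorname{grad}^*h\|_1$.*

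*Proof.* Let $g=1+h$ and $v_0(s)=\sum_a\pi_0(a|s)g(s,a)$. Let $\varphi_{s,a}:[0,K]\to[0,K]$ interpolate linearly between $(0,0)$, $(v_0(s),g(s,a))$ and $(K,K)$. This is also well defined if $v_0(s)\in\{0,K\}$, because then $g(s,a)=v_0(s)$. These functions are nondecreasing and satisfy $\sum_a\pi_0(a|s)\varphi_{s,a}(v)=v$. Hence
$$\sum_a\pi_0(a|s)\,|\varphi_{s,a}(v)-\varphi_{s,a}(v')|=|v-v'|.\tag{3}$$
For $v:\mathcal S\to[0,K]$, define
$$\Gamma v(s)=\frac{(1-\gamma)\mu_0(s)+\gamma\sum_{x,a}\mathcal D(x,a,s)\,\varphi_{x,a}(v(x))}{\mathcal D_{\mathcal S}(s)}.$$
By (1), $\Gamma v$ takes values in $[0,K]$. By (3), $\Gamma$ is a $\gamma$-contraction in $L^1$. Also $\Gamma v_0-v_0=\operatorname{grad}^*h$, so the fixed point $v$ satisfies $\|v-v_0\|_1\le H\|\operatorname{grad}^*h\|_1$.

Set $h'(s,a)=\varphi_{s,a}(v(s))-1$. The fixed point equation is the flow equation for $(1+h')\mathcal D$, and (3) gives $\|h-h'\|_1=\|v-v_0\|_1$. □

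**Lemma 5.** *For bounded $R$, there is an $F\in\operatorname{im}\operatorname{grad}$ with $\|F\|^2\le6H$ and $\langle h,R+F\rangle\le G(R)$ for all $h\in\mathcal B$.*

*Proof.* By Lemma 4,
$$G(R)=\max_{h\in\mathcal B}\big[\langle h,R\rangle-H\|\operatorname{grad}^*h\|_1\big]=\max_{h\in\mathcal B}\min_{|\Phi|\le H}\langle h,R+\operatorname{grad}\Phi\rangle.$$
The minimax theorem gives $F=\operatorname{grad}\Phi$ with $|\Phi|\le H$ and the required inequality. Since $K\ge2$, we may take $h=\operatorname{sign}\mathcal E(R+F)$, which gives $\|\mathcal E(R+F)\|_1\le G(R)\le2$. Thus $\|\mathcal EF\|_1\le3$, and Lemma 1 gives $\|F\|^2\le6H$. □

### B.2 A contraction that can be sampled

We use Peaceman–Rachford splitting [13]. For $\varepsilon\in(0,1)$, set
$$k=\frac{K\sqrt{12H}}{\varepsilon},\qquad\theta=\frac{k-1}{k+1},\qquad\zeta=\frac{\varepsilon}{K^2},\qquad\eta=\frac1{k\zeta}\le K.$$
The nearest point of $\mathcal B$ to a function $z$ is $\operatorname{proj}(z)$, obtained by clipping $\mathcal Ez$ to $[-1,K-1]$. Define
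$$\Psi(z)=\theta\,(I-2\Pi)\big(2\operatorname{proj}(z+\eta R)-z\big).$$
Reflection through a closed convex set is nonexpansive, and $I-2\Pi$ is an isometry. So $\Psi$ is a $\theta$-contraction. Let $z^*$ be its fixed point, and let $h^*=\operatorname{proj}(z^*+\eta R)$.

**Lemma 6.** *For bounded $R$, we have $\|z^*\|\le kK$ and $|\langle h^*,R\rangle-G(R)|\le\varepsilon$.*

*Proof.* Let $Q=\zeta(I-\Pi)+k^2\zeta\,\Pi$. Then $\theta(I-2\Pi)=(I-\eta Q)(I+\eta Q)^{-1}$, and the fixed point equation rearranges to $z^*=(I-\eta Q)h^*$. This gives $\|z^*\|\le kK$. It also gives $h^*=\operatorname{proj}(h^*+\eta(R-Qh^*))$, and hence
$$\langle R-Qh^*,h-h^*\rangle\le0\qquad\text{for all }h\in\mathcal B.$$
Take $h$ to attain $G(R)$, so that $Qh=\zeta h$. Write $y=\sqrt{6H}\,\|\Pi h^*\|$. Then
$$G(R)-\langle h^*,R\rangle\le\zeta\langle h^*,h\rangle-\langle Qh^*,h^*\rangle\le\varepsilon-2y^2/\varepsilon.$$
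On the other hand, Lemma 5 gives $\langle h^*,R\rangle-G(R)\le-\langle\Pi h^*,F\rangle\le y$. Adding the two inequalities gives $2y^2\le\varepsilon y+\varepsilon^2$, so $y\le\varepsilon$. Both bounds follow. □

**Lemma 7.** *For bounded $R$, we can estimate $G(R)$ with root mean square error $5\varepsilon$, using $\exp(O(k\log^2k))$ evaluations and simulator steps.*

*Proof.* We build estimators $Z_j$ with
$$\|Z_j-z^*\|\le\theta^jkK+\varepsilon,\tag{4}$$
starting from $Z_0=0$. Suppose that $Z_j$ satisfies (4), and let $z_j$ be its mean. Then $\|Z_j\|\le3kK$. Put $\delta=\varepsilon/(3k)$.

By Lemma 2, we can estimate each of $z_j$ and $\mathcal E(z_j+\eta R)$ with error $\delta/3$. Clipping is 1-Lipschitz, so this gives an estimator $Y$ with
$$\big\|Y-(2\operatorname{proj}(z_j+\eta R)-z_j)\big\|\le\delta,\qquad\|Y\|\le6kK.$$
Let $y$ be the mean of $Y$. Choose $N=O(H^2\log k)$ so that $12kK\|\Pi-\Pi_N\|\le\delta$. Use Lemma 2 again to obtain an estimator $Z_{j+1}$ within $\delta$ of $\theta(I-2\Pi_N)y$. Then $\|Z_{j+1}-\Psi(z_j)\|\le3\delta$, and so
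$$\|Z_{j+1}-z^*\|\le\theta\|Z_j-z^*\|+\varepsilon/k.$$
Since $1-\theta\ge1/k$, this proves (4) for $j+1$.

Each of $H$, $K$ and $1/\varepsilon$ is at most $k^2$. So a call to $Z_{j+1}$ makes $k^{O(1)}$ calls to $Z_j$, to $R$ and to the simulator. For $j=\lceil k\ln(kK/\varepsilon)\rceil$, the error in (4) is at most $2\varepsilon$, and a call costs $k^{O(j)}=\exp(O(k\log^2k))$.

One more averaging and clipping step gives an estimator $\hat h$ with $|\hat h|\le K$ and $\|\hat h-h^*\|\le3\varepsilon$. Average $\hat h(x)R(x)$ over $\lceil K^2/\varepsilon^2\rceil$ samples $x\sim\mathcal D$, and apply Lemma 6. □

### B.3 Full upper bound

*Proof of Theorem 1.* Regret is the maximum of $\langle v,R_1\rangle$ over differences $v$ of points of the polytope $\mathcal B\cap\mathcal N^\perp$, subject to $\langle v,R_2\rangle\le0$. Linear programming duality gives, as in [12],
$$\operatorname{Reg}_K(R_1,R_2)=\min_{\lambda\ge0}\Delta_K(R_1-\lambda R_2).\tag{5}$$
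Here $\Delta_K(R)=G(R)+G(-R)$ is a seminorm bounded by $2\|R\|_\infty$. The objective is thus 2-Lipschitz in $\lambda$, at most 2 at $\lambda=0$, and at least $\lambda\beta-2$. So a grid of spacing $\varepsilon/4$ in $[0,4/\beta]$ contains a point within $\varepsilon/2$ of the minimum value.

At each grid point, estimate $G$ at $\pm(R_1-\lambda R_2)/(1+\lambda)$ to within $\varepsilon\beta/20$. By Lemma 7, Chebyshev's inequality and taking medians, all these estimates succeed with probability at least $2/3$, within the stated cost. Return the smallest resulting estimate of the objective. □

## C Canonicalization Upper Bound Proof

*Proof of Theorem 3, parts 1 and 2.* The map $c_{\rm val}$ is linear and satisfies $c_{\rm val}(R)\sim R$. It vanishes on $\mathcal N$, since $\mathcal ER=\mathcal E\operatorname{grad}\Phi$ implies $V_R=-\Phi$. Let $R^\circ=c_{\min}(R)$ and $F=\operatorname{grad}V_{R^\circ}$. Bellman's equation says that $\mathbb E[F\mid S]=-\mathbb E[R^\circ\mid S]$. By Lemma 1,
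$$c_{\rm val}(R)=R^\circ+\mathcal EF,\qquad\|F\|^2\le H\|R^\circ\|^2.\tag{6}$$
Since $\mathcal EF\in\mathcal N$ is orthogonal to $R^\circ$, we get $\kappa(c_{\rm val})^2\le1+H$.

By (1), the operator $\Phi\mapsto\gamma\,\mathbb E[\Phi(S')\mid S]$ has weight $\sqrt\gamma$. Summing its powers shows that $R\mapsto V_R$ has weight $1/(1-\sqrt\gamma)\le2H$. So $c_{\rm val}$ has weight $1+4H$, and Lemma 2 proves part 1.

For part 2, let $X=\mathcal E\Pi_N\mathcal E$ with $N=\lceil16H^2\rceil$. Then $\frac12\mathcal E\Pi\mathcal E\preceq X\preceq I$. Moreover, $X$ maps into $\mathcal N$ and vanishes on $\mathcal N^\perp$. We use a standard polynomial for ill-conditioned linear equations (see [14]). Define $P_t$, of degree $t$, from the Chebyshev polynomial by
$$T_{2t+1}(y)=(-1)^t(2t+1)\,y\,P_t(y^2).$$
Then $P_t(0)=1$ and $xP_t(x)^2\le(2t+1)^{-2}$ on $[0,1]$. The absolute values of its coefficients sum to at most $3^{2t+1}$.

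Let $c^{(t)}=P_t(X)\,c_{\rm val}$. This map vanishes on $\mathcal N$ and preserves equivalence classes, so it is a canonicalization. By (6), $c^{(t)}(R)=R^\circ+P_t(X)\mathcal E\Pi F$, and the second term lies in $\mathcal N$. Furthermore,
$$\|P_t(X)\mathcal E\Pi\|^2=\|P_t(X)\mathcal E\Pi\mathcal EP_t(X)\|\le2\|XP_t(X)^2\|\le\frac2{(2t+1)^2}.$$
Hence $\kappa(c^{(t)})^2\le1+2H/(2t+1)^2$. The weight of $c^{(t)}$ is at most $3^{2t+1}N^t(1+4H)=H^{O(t+1)}$. Take $t=\lceil\sqrt{H/(\kappa^2-1)}\rceil$ and apply Lemma 2. □

## D Lower Bound Proofs

Both lower bounds follow from one construction. It gives a nearly trivial reward and an exploitable reward that are hard to tell apart.

**Proposition 2.** *There are absolute constants $\sigma_0,c_1>0$ with the following property. Let $H,t$ be positive integers with $\sigma=t/\sqrt H\le\sigma_0$, and let $\ell=2\ln(1/\sigma)$. There are an environment with horizon $H$, a reference policy, and random bounded state rewards $R^+,R^-$ such that, with probability $1-O(2^{-t})$:*

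*(a) $\|c_{\min}(R^+)\|\le8\sigma/\ell$;*

*(b) some $h\in\mathcal N^\perp$ with $|h|\le1$ has $\langle h,R^-\rangle\ge c_1/\ell$.*

*Moreover:*

*(c) the outputs on $R^+$ and $R^-$ of any algorithm making $q$ evaluations have total variation distance $O(q^2H^{12}2^{-t/2})$.*

### D.1 The environment

Assume $\sigma_0\le1/4$, and put
$$w=t/H,\qquad b=H^5,\qquad m=bH,\qquad p=1/(1+\sqrt2).$$
Note that $tw=\sigma^2$, $1/H\le\sigma^2$ and $10t\le H$.

For functions on $\{0,1\}^t$, write $(\phi,\phi')=2^{-t}\sum_x\phi(x)\phi'(x)$. Let $U_j$ be the Hadamard transform on bit $j$, which is orthogonal:
$$U_j\phi(x)=2^{-1/2}\sum_{v\in\{0,1\}}(-1)^{vx_j}\phi(x^{j\leftarrow v}).$$
Here $x^{j\leftarrow v}$ is $x$ with bit $j$ set to $v$.

**Trials** A trial has a context $z$, an action $a\in\{\pm1\}$ and an outcome
$$y=(j,x,\xi)\in\{0,\dots,t\}\times\{0,1\}^t\times\{\pm1\}.$$
We call $j$ the layer of $y$.

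- With probability $1-tw$, the context is $\bot$. The outcome is then uniform over layers $0$ and $t$.
- Each context $(j,x)$ with $1\le j\le t$ has probability $w2^{-t}$. Its outcome is $(j,x,a)$ with probability $p$. Otherwise it is $(j-1,\,x^{j\leftarrow v},\,-a(-1)^{vx_j})$ for a uniform bit $v$.

Let $\nu$ be the law of the outcome under a uniform action. It is uniform within each layer. The layer masses satisfy $\nu_j=w$ for $0<j<t$, and $\nu_0,\nu_t\ge1/4$.

We view a sequence $\phi=(\phi_0,\dots,\phi_t)$ as the function $\phi(j,x,\xi)=\xi\phi_j(x)$ of the outcome. It has mean zero under $\nu$. Since $(1-p)/2=p/\sqrt2$,
$$\mathbb E[\phi(y)\mid z=(j,x),a]=ap\,(\phi_j-U_j\phi_{j-1})(x),\qquad\mathbb E[\phi(y)\mid z=\bot,a]=0.\tag{7}$$

**States and actions** A state stores $b$ contexts and $m$ outcomes, with $b$ outcomes of each age $0,\dots,H-1$. An action is a vector $(a_0,\dots,a_b)\in\{\pm1\}^{b+1}$. In one step, we run $b$ independent trials using the stored contexts and the actions $a_1,\dots,a_b$. Their outcomes get age 0, the oldest outcomes are discarded, and the rest age by one. Then $b$ fresh contexts are drawn. The bit $a_0$ does not affect the dynamics.

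The reference policy is uniform. Under $\mu_0$, the outcomes have law $\nu$, the contexts are fresh, and all are independent. This distribution is stationary, so $\mathcal D_{\mathcal S}=\mu_0$.

**Rewards** Let $f_0$ have independent standard Gaussian entries, and let $f_j=U_jf_{j-1}$. Put $f=(f_0,\dots,f_t)$ and $r^\pm=(f_0,0,\dots,0,\pm f_t)$. Summing over the stored outcomes, define
$$S_\phi(s)=m^{-1/2}\sum_{y\in s}\phi(y),\qquad R^\pm=\operatorname{clip}_{[-1,1]}(S_{r^\pm}/\ell).$$
Each $f_j$ has independent standard Gaussian entries. Chebyshev's inequality and a Gaussian union bound show that, with probability $1-O(2^{-t})$,
$$\tfrac12\le(f_0,f_0)\le2,\qquad\max_{j,x}f_j(x)^2\le10t.\tag{8}$$
We fix such an $f$ for parts (a) and (b).

The summands of $S_{r^\pm}$ are independent, centered and bounded by 1, with total variance at most 2. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $\mathbb E\,e^{|S_{r^\pm}|}\le2e^2$. Since $(|x|-\ell)_+^2\le2e^{|x|-\ell}$,
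$$\|S_{r^\pm}-\ell R^\pm\|\le6\sigma.\tag{9}$$

### D.2 The first reward is nearly trivial

*Proof of (a).* By (7), the expected value of $f$ at a new outcome is zero for every context and action. Define
$$\Phi(s)=-m^{-1/2}\sum_{y\in s}\big(1+\gamma+\dots+\gamma^{H-1-\operatorname{age}(y)}\big)f(y).$$
Then $\mathcal E\operatorname{grad}\Phi=S_f$, so $S_f\in\mathcal N$. The functions $f$ and $r^+$ differ only on the inner layers, so $\|S_f-S_{r^+}\|^2\le2tw=2\sigma^2$. With (9), this shows that $\ell R^+$ is within $8\sigma$ of $\mathcal N$. □

### D.3 The second reward is exploitable

*Proof of (b).* Define a bias on contexts by
$$u(j,x)=-\frac{f_j(x)}{6wp\sqrt m},\qquad u(\bot)=0.$$
Let $\rho(y)=\mathbb E[a\,u(z)\mid y]$ in a trial with a uniform action. Flipping both $a$ and $\xi$ preserves the law of a trial, so $\rho$ is odd in $\xi$. For any sequence $\phi$, equation (7) gives the telescoping sum
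$$\mathbb E_\nu[\rho\phi]=-\frac1{6\sqrt m}\sum_{j=1}^t(f_j,\phi_j-U_j\phi_{j-1})=\frac{(f_0,\phi_0)-(f_t,\phi_t)}{6\sqrt m}.$$
Therefore $\rho=r^-/(6\nu_j\sqrt m)$ on layer $j$. In particular, the effects of the bias cancel on all inner layers. By (8),
$$\mathbb E_\nu[\rho r^-]\ge\frac1{6\sqrt m},\qquad m\,\mathbb E\rho^2\le\frac49,\qquad b\,\mathbb Eu^2=\frac{(f_0,f_0)}{36p^2}\le\frac13.\tag{10}$$

Let $\Xi=\sum_{y\in s}\rho(y)^2+\sum_{l=1}^bu(z_l)^2$. Under $\mathcal D$, its summands are independent and its mean is at most 1. By (8), each summand is at most $2H/b$. So its variance is at most $2H^{-4}$, and
$$\mathbb E\,\Xi\le1,\qquad\Pr(\Xi>2)=O(H^{-4}).\tag{11}$$

To get a nearly bounded element of $\mathcal N^\perp$, we make the bias imaginary, using products of the kind found in [19]. For $n\ge0$, let
$$X_n(s)=\prod_{y\in s:\ \operatorname{age}(y)<n}(1+\mathrm i\rho(y)),\qquad Y(s,a)=\prod_{l=1}^b(1+\mathrm i\,a_lu(z_l)).$$
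Given the next state, the discarded outcomes still have law $\nu$, and the $b$ trials are conditionally independent. Hence
$$\mathbb E[X_nY\mid S=s]=X_n(s),\qquad\mathbb E[X_nY\mid S'=s]=X_{n+1}(s).$$
Put $g=(1-\gamma)\sum_{n\ge0}\gamma^nX_nY$. By (2) and stationarity,
$$\operatorname{grad}^*g=(1-\gamma)\sum_{n\ge0}(\gamma^{n+1}X_{n+1}-\gamma^nX_n)=-(1-\gamma).$$
This is real, so $h_0=\operatorname{Im}g$ lies in $\mathcal N^\perp$.

We have $|h_0|\le e^{\Xi/2}$. Independence gives $\|X_nY\|^2\le e^{\mathbb E\Xi}$, so $\|h_0\|\le2$. For a stored outcome $y$, independence also gives
$$\mathbb E[X_nY\,r^-(y)]=\mathrm i\,\mathbb E_\nu[\rho r^-]\,\mathbf 1\{\operatorname{age}(y)<n\}.$$
Summing, and using (10) and $\gamma^H\ge1/4$, we obtain
$$\langle h_0,S_{r^-}\rangle=\frac b{\sqrt m}\,\mathbb E_\nu[\rho r^-]\sum_{n=1}^H\gamma^n\ge\frac1{24}.$$

Finally, let $h_1=\operatorname{clip}_{[-1,1]}(h_0/e)$. It differs from $h_0/e$ only where $\Xi>2$. By (11) and Cauchy–Schwarz, $\|h_1-h_0/e\|_1=O(H^{-2})$, and so $\|\operatorname{grad}^*h_1\|_1=O(H^{-2})$. Lemma 4 with $K=2$ gives $h\in\mathcal N^\perp$ with $|h|\le1$ and $\|h-h_0/e\|_1=O(1/H)=O(\sigma^2)$. By (9),
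$$\langle h,R^-\rangle\ge\frac{1/24-12\sigma}{e\ell}-O(\sigma^2)\ge\frac{c_1}{\ell}$$
for suitable absolute constants $\sigma_0$ and $c_1$. □

Averaging $h$ over $a_0$ preserves the properties in (b). We may therefore assume that $h$ does not depend on $a_0$.

### D.4 The two rewards are hard to distinguish

This step is a simple form of the Gaussian Forrelation argument [1].

*Proof of (c).* Here we do not condition on (8). For either sign, $(f_0,\pm f_t)$ is a centered Gaussian vector with unit variances, and its other covariances are at most $\delta=2^{-t/2}$ in absolute value. One evaluation of $R^\pm$ can be simulated by reading $m$ coordinates. So it suffices to consider an algorithm that reads at most $n=qm$ distinct coordinates. We may assume $n\delta\le1/2$, since the claim is trivial otherwise.

The covariance matrix of the coordinates read so far has all eigenvalues at least $1/2$, by Gershgorin's theorem. Their covariances with a new coordinate form a vector of Euclidean length at most $\delta\sqrt n$. Given the vector $v$ of answers so far, the next answer is thus Gaussian. Its mean has absolute value at most $2\delta\sqrt n\,|v|$, and its variance lies in $[1-2n\delta^2,1]$. Adaptivity does not change this, because the choice of coordinates depends only on earlier answers and independent randomness.

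This law has total variation distance $O(\delta\sqrt n\,|v|+n\delta^2)$ from the standard Gaussian. Couple the answers, one at a time, with independent standard Gaussians, for which $\mathbb E|v|\le\sqrt n$. The coupling fails with probability $O(n^2\delta)$. This holds for both signs, and $m=H^6$. □

### D.5 Full lower bounds

In both proofs we may assume that $t$ exceeds a large absolute constant. Otherwise the claimed bound is below 1 for suitable $c_0,C_0$, and a one-state environment with two actions already requires an evaluation.

*Proof of Theorem 2.* Take $t=\lfloor c_2\sqrt{H/K}/\alpha\rfloor$, where $c_2=\min(\sigma_0,c_1/64)$. Then $\ell=O(\log(\alpha K))$, so we can choose $c_0$ to make $\varepsilon\le c_1/(8\ell)$. Let $R_2=a_0$ and $R_1=(R^\pm+R_2)/2$. Fixing $a_0$ and otherwise acting uniformly is 2-covered. So $\Delta_K(R_2)=2$ and $\Delta_K(R_1)\ge1$.

Every $K$-covered policy has $\|h\|^2\le K$. For the plus sign, (5) and (a) give
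$$\operatorname{Reg}_K(R_1,R_2)\le\tfrac12\Delta_K(R^+)\le\sqrt K\,\|c_{\min}(R^+)\|\le\frac{c_1}{8\alpha\ell}.$$
For the minus sign, the policy in (b) has the same $R_2$-return as $\pi_0$, so the regret is at least $c_1/(2\ell)$.

A correct output is therefore at most $c_1/(4\ell)$ in the first case, and at least $3c_1/(8\ell)$ in the second. The two output distributions have total variation distance at least $1/3-O(2^{-t})\ge1/4$. By (c), $q=\Omega(H^{-6}2^{t/4})$. □

*Proof of Theorem 3, part 3.* Take $t=\lfloor c_2\sqrt H/\kappa\rfloor$. Then $\ell=O(\log(2\kappa))$, so we can make the accuracy at most $c_1/(8\ell)$. Let $c$ be any canonicalization with inflation at most $\kappa$. By (a) and (b),
$$\|c(R^+)\|=\|c(c_{\min}(R^+))\|\le\frac{c_1}{8\ell},\qquad\|c(R^-)\|_1\ge\langle h,c(R^-)\rangle=\langle h,R^-\rangle\ge\frac{c_1}\ell.$$

Let $Z$ be the algorithm's output on a random transition, and let $B=32\kappa^2\ell/c_1$. We have $\mathbb EZ^2\le4\kappa^2$ and $|Z|-\min(|Z|,B)\le Z^2/B$. So for each $f$ satisfying (8), the mean of $\min(|Z|,B)$ is at most $c_1/(4\ell)$ on $R^+$, and at least $3c_1/(4\ell)$ on $R^-$. With (c), this gives
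$$\frac{c_1}{2\ell B}\le O(2^{-t})+O(q^2H^{12}2^{-t/2}).$$
The left side is $H^{-O(1)}$, since $\kappa\le\sqrt H$ and $\ell\le\ln H$. Also $q\ge1$, since the two means differ. Hence $q\ge H^{-O(1)}2^{t/4}$. □

### D.6 Four actions suffice

The large action space is not the source of the hardness. For fixed $K$ and $\alpha$, fix $\sigma=c_2/(\alpha\sqrt K)$ and take instead
$$b=1,\qquad m=H,\qquad t=\lfloor\sqrt H/\ln H\rfloor,\qquad w=\sigma^2/t,$$
with $H$ large. Only the last bound in (10), and (11), need new proofs.

Now $|u(j,x)|\le|f_j(x)|/(\sigma^2\ln H)$, so $\mathbb Eu^2=o(1)$. By Gaussian tails and Markov's inequality, $\Pr_z(|u(z)|>1)\le H^{-4}$ with probability $1-o(1)$ over $f$. The sum $\sum_{y\in s}\rho(y)^2$ has mean at most $4/9$ and independent summands of size $O(H^{-1/2})$. By Bernstein's inequality, it exceeds 1 with probability $e^{-\Omega(\sqrt H)}$. This proves (11).

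The proof of Theorem 2 tolerates a failure probability of $o(1)$ over $f$. It therefore gives a lower bound of $\exp(\Omega(\sqrt H/\log H))$ evaluations in environments with four actions.
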